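# A Polynomial-Time Approximation Scheme for Size-Constrained k-Median with Outliers in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the size-constrained $k$-median with outliers problem, one opens at most $k$ centers, discards at most $\ell$ points, and assigns the other points so that the size of each cluster lies between a lower and an upper bound specific to its center. We give a randomized $(1+\varepsilon)$-approximation algorithm with running time $n^{O(1/\varepsilon)}$ for this problem in edge-weighted planar graphs, and hence in the Euclidean plane with a given set of candidate centers. Both $k$ and $\ell$ are part of the input, and no constraint is violated. Earlier approximation schemes for planar graphs need quasi-polynomial time even when there are only upper bounds and no outliers. Our main tool is a random balanced separator whose anchor points describe the traffic between its two sides, up to relative error $\delta$, with $O(\delta^{-1}+\log n)$ bits. The same tool embeds planar graphs with polynomially bounded integer lengths into graphs of treewidth $O(\varepsilon^{-1}\log n)$ with expected distortion $1+\varepsilon$. This improves on the bound $O(\varepsilon^{-1}\log^3 n)$ and is optimal for fixed $\varepsilon$.

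## Introduction

The $k$-median ($k$-MED) problem asks for $k$ centers that minimize the total distance from a set of points to their centers. Applications often add two requirements. Noisy points should be left out of the clustering (Charikar et al. 2001). Cluster sizes should also be controlled, since a center may have limited capacity or may be worth opening only for sufficiently many points. Zhang et al. (2026) combine these requirements in the *size-constrained $k$-MED with outliers* (SC-$k$-MEDOUT) problem.

**Definition 1 (SC-$k$-MEDOUT)** *An instance consists of a set $\mathcal P$ of points and a set $\mathcal F$ of candidate centers in a metric space with distance $d$, integers $k\ge1$ and $\ell\ge0$, and bounds $\mu_1,\mu_2:\mathcal F\to\mathbb Z_{\ge0}$. A feasible solution consists of a set $\mathcal O\subseteq\mathcal P$ of at most $\ell$ outliers, a set $\mathcal C\subseteq\mathcal F$ of at most $k$ centers, and a map $\varphi:\mathcal P\setminus\mathcal O\to\mathcal C$ with $\mu_1(c)\le|\varphi^{-1}(c)|\le\mu_2(c)$ for all $c\in\mathcal C$. The goal is to minimize $\sum_{p\in\mathcal P\setminus\mathcal O}d(p,\varphi(p))$.*

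One line of work reduces such problems to their outlier-free versions (Agrawal et al. 2023; Jaiswal and Kumar 2023; Zhang et al. 2026). These reductions lose only a factor $1+\varepsilon$, but their running time is exponential in $\ell$. They also need an algorithm for the outlier-free problem. Zhang et al. (2026) point out that no efficient one was available when both bounds depend on the center.

Planar graphs and the Euclidean plane are natural places to look for one, because they model the road networks and maps on which size constraints arise. The unconstrained $k$-MED problem has a polynomial-time approximation scheme (PTAS) in both (Arora, Raghavan, and Rao 1998; Cohen-Addad, Klein, and Mathieu 2019). Much less is known with constraints, as Table 1 shows.

| Metric | Size bounds | Outliers | Violation | Time | Ref. |
|---|---|---|---|---|---|
| Minor-free | None | No | None | Polynomial | (Cohen-Addad, Klein, and Mathieu 2019) |
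| Minor-free, doubling | None | Yes | $(1+\varepsilon)k$ centers | Polynomial | (Friggstad et al. 2019) |
| Doubling | None | Yes | $(1+\varepsilon)\ell$ outliers | Polynomial | (Cohen-Addad, Feldmann, and Saulpic 2021) |
| Euclidean plane | Uniform upper | No | None | Polynomial | (Cohen-Addad 2020) |
| Minor-free | Upper | No | None | Quasi-polynomial | (Cohen-Addad et al. 2023) |
| Planar graphs, Euclidean plane | Center-specific lower and upper | Yes | None | $n^{O(1/\varepsilon)}$ | This work |

Table 1: $(1+\varepsilon)$-approximation algorithms when $k$ and $\ell$ are part of the input.

For upper bounds alone, a polynomial-time $O(\log k)$-approximation is known in general metrics (Adamczyk et al. 2019). Recent constant-factor algorithms use $(1+\varepsilon)k$ centers in low dimension (Cheng, Mo, and Ding 2026) or replace the bound $k$ by opening costs (Dabas 2026).

### Our Results

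We call an instance *planar* if its points and candidate centers lie at vertices of a given connected planar graph with positive rational edge lengths, and distances are shortest-path distances. Several points may share a vertex. Let $n$ be the total number of vertices, points, and candidate centers. Running times omit a factor polynomial in the bit length of the input.

**Theorem 1** *Given a feasible planar instance of the SC-$k$-MEDOUT problem and $\varepsilon\in(0,1)$, a randomized algorithm with running time $n^{O(1/\varepsilon)}$ returns a feasible solution that is a $(1+\varepsilon)$-approximation with probability at least $1/2$.*

Repetition raises the success probability. To our knowledge, Theorem 1 gives the first PTAS in planar graphs for each of the three special cases listed by Zhang et al. (2026), namely the capacitated, lower-bounded, and balanced $k$-MED problems. It also covers the plane.

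**Corollary 1** *Theorem 1 holds when $\mathcal P$ and $\mathcal F$ are finite sets of points with rational coordinates in the Euclidean plane.*

The same method handles arbitrary load-dependent opening costs in planar instances (Theorem 2). It also gives a low-treewidth embedding of planar graphs with polynomially bounded integer lengths (Theorem 3).

### Comparison with Earlier Work

Zhang et al. (2026) describe an unknown set of outliers by the number of its members near each of a few anchor points. They enumerate these counts and recover a solution by solving a transportation problem. We use this idea at every node of a recursive decomposition, where the unknown object is the set of connections that cross a separator. We only reroute connections. The centers, outliers, and cluster sizes of an optimal solution are never changed, which is why arbitrary size bounds cause no difficulty.

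The recursion has depth $O(\log n)$, so each separator may increase the cost by a fraction $\delta=\Theta(\varepsilon/\log n)$. For polynomial time, the crossing traffic must then be described by $O(\varepsilon^{-1}\log n)$ bits. There are two obstacles.

The first is the number of anchors. Cohen-Addad et al. (2023) embed planar metrics into graphs of polylogarithmic treewidth, and Chang et al. (2025) reduce the treewidth to $O(\varepsilon^{-1}\log^3n)$. Both sample separators made of low-diameter clusters, as we do. We let the cluster diameter vary with a weighting of the edges, and we bound the number of relevant clusters over all scales at once. This brings the number of anchors down to $O(\varepsilon^{-1}\log n)$.

The second is that an exact count at an anchor takes $\log n$ bits. Counts cannot simply be rounded, because one missing point can make a cluster infeasible. Our separator is connected, and its scale changes gradually along it. Its anchors therefore fit in a small hierarchy, in which each anchor passes its rounding remainder to a nearby anchor of twice the scale. A constant number of bits per anchor then suffices on average.

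Several ingredients are borrowed. Dynamic programming over portals for $k$-MED is due to Arora, Raghavan, and Rao (1998). Compressed portal states are used by Cohen-Addad (2020) in the plane and by Cohen-Addad, Pilipczuk, and Pilipczuk (2019) for uncapacitated planar facility location. Our separator is inspired by the Voronoi separators of Marx and Pilipczuk (2015). It uses greedy ball selection as in (Mettu and Plaxton 2003), a discrete form of the quasihyperbolic metric (Gehring and Palka 1976), and shortcut partitions (Chang et al. 2024). We pass from an average guarantee to a per-edge guarantee by reweighting, following Charikar et al. (1998).

## Preliminaries

Until the proof of Theorem 1, $G=(V,E)$ is a plane triangulation with unit edge lengths, and $d$ is its shortest-path metric. That proof reduces general planar instances to this case. Let $B(x,r)=\{y\in V:d(x,y)\le r\}$. A vertex set is *connected* if it induces a connected subgraph. Its *diameter* is measured in the whole graph.

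Given a partition of the vertices into connected sets, the *quotient* is the simple graph obtained by contracting every set. A quotient of a planar graph is planar. We use the following two results.

**Lemma 1 (Chang et al. (2024), Theorem 1.2)** *There is a constant $\kappa$ with the following property. Given a connected edge-weighted planar graph with metric $D$ and a number $\Delta>0$, one can compute in polynomial time a partition into connected sets of $D$-diameter at most $\Delta$ such that, for all vertices $x,y$, the sets containing $x$ and $y$ are at distance at most $\kappa\lceil D(x,y)/\Delta\rceil$ in the quotient.*

**Lemma 2 (Demaine et al. (2005); Seymour and Thomas (1994))** *If every vertex of an unweighted planar graph is within distance $c\ge1$ of a set of $s$ vertices, then the graph has treewidth $O(c\sqrt s)$. A tree decomposition of a planar graph whose width is within a constant factor of optimal can be computed in polynomial time.*

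The next lemma is our reason for working with triangulations. Its parity argument follows Timár (2013).

**Lemma 3** *Let $\Gamma$ be a quotient of $G$.*

*(i) Every cycle of $\Gamma$ is a sum modulo 2 of triangles of $\Gamma$.*

*(ii) Given non-negative vertex weights and a tree decomposition of $\Gamma$ of width $w$, one can find in polynomial time a nonempty connected set $\Omega$ of at most $w+1$ vertices such that every component of $\Gamma-\Omega$ has at most half of the total weight.*

**Proof** A cycle of $\Gamma$ lifts to a cycle of $G$, which is a sum of facial triangles. Modulo 2, the image of each of these triangles is a triangle or is empty. This proves (i).

We next show that every minimal separator $W$ of $\Gamma$ is connected. Recall that $\Gamma-W$ has two components $C_1,C_2$ that are each adjacent to every vertex of $W$. Suppose that $W$ splits into nonempty sets $W_1,W_2$ with no edge between them, and let $E'$ be the set of edges between $C_1$ and $W_1$. A triangle with an edge in $E'$ has its third vertex in $C_1\cup W_1$, so it has exactly two edges in $E'$. By (i), every cycle has an even number of edges in $E'$. However, a cycle that runs from $W_1$ through $C_1$ to $W_2$ and returns through $C_2$ has exactly one. This is a contradiction.

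Now turn each bag into a clique, and delete added edges one at a time as long as the graph stays chordal. The result is a minimal chordal supergraph of $\Gamma$ (Rose, Tarjan, and Lueker 1976). Its maximal cliques have size at most $w+1$ and are the bags of a tree decomposition. Hence one of them, $\Omega$, leaves only components with at most half of the weight.

Bouchitté and Todinca (2001) prove two facts about a maximal clique $\Omega$ of a minimal chordal supergraph. The neighborhood of each component of $\Gamma-\Omega$ is a minimal separator of $\Gamma$, and any two vertices of $\Omega$ that are non-adjacent in $\Gamma$ lie in one such neighborhood. These neighborhoods are connected subsets of $\Omega$, so $\Omega$ is connected. □

A *terminal* is an object located at a vertex of $G$. Several terminals may share a location. Suppose that terminals carry integer *charges* that sum to zero. Their *transportation cost* is the minimum cost of an uncapacitated flow whose net outflow at each vertex equals the total charge there. It is computable in polynomial time and is attained by a matching of positive units of charge to negative units (Schrijver 1998).

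## The Algorithm for Selecting Anchor Points

In this section we split a set of terminals into two balanced sides and select anchor points through which the sides can be connected. Fix an integer $J\ge\log_2|V|$.

**Definition 2 (Anchor system)** *An anchor system $\mathcal A$ is the disjoint union of vertex sets $\mathcal A_0,\dots,\mathcal A_J$ such that, for $j<J$, each $a\in\mathcal A_j$ has a parent in $\mathcal A_{j+1}$ within distance $150\cdot2^j$. An anchor $a\in\mathcal A_j$ has scale $\mathrm{sc}(a)=2^j$. It covers a pair $(u,v)$ if*
$$d(u,a)+d(a,v)\le d(u,v)+300\,\mathrm{sc}(a).$$

By the triangle inequality, a pair covered by an anchor is also covered by its parent.

**Lemma 4** *Let $\delta\in(0,1)$, and let $\mathcal T$ be a set of terminals with weights $\omega:\mathcal T\to[0,1/2]$ that sum to 1. In time polynomial in $|V|$, $|\mathcal T|$, $J$, and $1/\delta$, one can sample a partition $(\mathcal T_1,\mathcal T_2)$ of $\mathcal T$ and an anchor system $\mathcal A$ with the following properties.*

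*(i) Both sides always have weight at most $7/8$, and $|\mathcal A|=O(\delta^{-1}+J)$.*

*(ii) Every pair of terminals on different sides is covered by an anchor of scale at most $|V|$.*

*(iii) Let $r(u,v)$ be the least scale of an anchor covering $(u,v)$ if $u$ and $v$ are on different sides, and let it be 0 otherwise. Then $\mathbb E[r(u,v)]\le\delta\,d(u,v)+1$ for all $u,v\in\mathcal T$.*

We first construct a separator that is good for one probability distribution $\nu$ on $E$. Define the *mass* $m(x)$ of a vertex as the weight of the terminals at $x$ plus $\sum_{e\ni x}\nu(e)$. The total mass is 3. Let $R$ be a positive integer, to be chosen later, and let $\theta=R^{-2}$.

Algorithm 1 starts by selecting a set $\mathcal S$ of *seeds*. Given $\mathcal S$, let
$$g(x)=1+d(x,\mathcal S),\qquad H(X)=\bigcup_{x\in X}B\bigl(x,g(x)/16\bigr),\qquad m'(X)=m(X\setminus\mathcal S).$$
We call $H(X)$ the *halo* of $X$. Note that $1\le g\le|V|$ and that $g$ changes by at most 1 along an edge.

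**Algorithm 1: Constructing a connected separator**

**Input:** $G$, the weights $\omega$, the distribution $\nu$, and $R$.
**Output:** A set $\Omega$ of regions.

1. For each vertex $x$, let $\rho(x)$ be the least integer with $m(B(x,\rho(x)))>\theta$.
2. Scan the vertices in non-decreasing order of $\rho$. Add $x$ to $\mathcal S$ if $B(x,\rho(x))$ is disjoint from $B(s,\rho(s))$ for every earlier seed $s$.
3. Give each edge $xy$ length $1/\min\{g(x),g(y)\}$, and let $D$ be the resulting metric.
4. Apply Lemma 1 to $D$ with $\Delta=1/20$, and call the parts *cells*. The *level* of a cell $X$ is $\lfloor\log_2\min_{x\in X}g(x)\rfloor$.
5. Call a connected union $X$ of level-$j$ cells *heavy* if $m'(H(X))>\theta$, and *long* if its diameter exceeds $20\cdot2^j$. Call it *full* if it is heavy or long.
6. **for** each level $j$, **while** some component of the unassigned level-$j$ cells is full, **do** the following. Start from one cell of the component and add adjacent cells of it one at a time. Stop as soon as the union is full, and make this union a *region* of level $j$.
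7. For each $j$, make every component of the remaining level-$j$ cells a region of level $j$.
8. Let $\Gamma$ be the quotient by the regions, each weighted by the $\omega$-weight of its terminals.
9. **return** the set $\Omega$ given by Lemma 3(ii), using the tree decomposition from Lemma 2.

**Lemma 5** *Every region $X$ of level $j$ satisfies $m'(H(X))\le2\theta$ and has diameter at most $22\cdot2^j$, and each of its vertices satisfies $2^j\le g(x)<3\cdot2^j$. The levels of adjacent regions differ by at most 1. The vertices of level 0 are exactly the seeds, and $|\mathcal S|\le3R^2$.*

**Proof** The balls chosen in step 2 are disjoint and have mass above $\theta$, so $|\mathcal S|\le3R^2$. The scanning order gives $d(x,\mathcal S)\le2\rho(x)$ for all $x$. If $x\notin\mathcal S$, then $g(x)/5<d(x,\mathcal S)/2\le\rho(x)$. If $x\in\mathcal S$, then $B(x,g(x)/5)=\{x\}$. In both cases,
$$m'\bigl(B(x,g(x)/5)\bigr)\le\theta.\tag{1}$$

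A path with $h$ edges that starts at $x$ has $D$-length at least
$$\sum_{i=0}^{h-1}\frac1{g(x)+i}\ge\ln\Bigl(1+\frac h{g(x)}\Bigr).$$
Hence vertices $x,y$ of the same cell satisfy $d(x,y)\le(e^{1/20}-1)g(x)\le g(x)/16$.

Let $x_0$ minimize $g$ over a cell of level $j$, and let $g_0=g(x_0)\in[2^j,2^{j+1})$. The cell lies in $B(x_0,g_0/16)$. So it has diameter less than $2^j/4$, and $g\le17g_0/16<3\cdot2^j$ on it. Its halo lies in $B(x_0,g_0/5)$ and has $m'$-mass at most $\theta$ by (1).

A set that is not full has halo mass at most $\theta$ and diameter at most $20\cdot2^j$. Adding one adjacent cell increases these quantities by at most $\theta$ and $1+2^j/4$, respectively. This proves the bounds on regions.

An adjacent cell contains a vertex with $g\le\lfloor17g_0/16\rfloor+1\le2g_0$, so its level is at most $j+1$. Finally, a cell has level 0 exactly when it contains a seed, and it is then a single vertex. □

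The number of regions may be large. The next lemma shows that $\Gamma$ nevertheless has small treewidth, with no dependence on the number of levels.

**Lemma 6** *The graph $\Gamma$ has treewidth $O(R)$. Consequently, $|\Omega|=O(R)$.*

**Proof** We first show that the full regions are concentrated around few places.

**Claim 1** *There is a set $\mathcal M$ of $O(R^2)$ regions such that every full region is within distance $O(1)$ of $\mathcal M$ in $\Gamma$.*

By Lemma 1, it suffices that every full region be within $D$-distance $O(1)$ of a region in $\mathcal M$. Put all regions of level 0 in $\mathcal M$. There are at most $|\mathcal S|$ of them.

*Heavy regions.* Add to $\mathcal M$ a maximal family of heavy regions with pairwise disjoint halos. It has at most $3R^2$ members. Each vertex of $B(x,g(x)/16)$ is within $D$-distance $1/15$ of $x$, because $g\ge15g(x)/16$ throughout this ball. So every heavy region is within $D$-distance $2/15$ of a selected one.

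*Long regions.* Let $\mathcal S_0=\mathcal S$. For $j\ge1$, let $\mathcal S_j$ be a maximal subset of $\mathcal S_{j-1}$ with pairwise distances at least $2^{j-2}$. Every seed is at distance less than $2^{j-1}$ from $\mathcal S_j$.

Fix $j\ge1$, and let $t=2^j$ and $Y=\{x:g(x)<t\}$. Every vertex of $Y$ reaches a seed within $Y$ in fewer than $t$ steps. A shortest path from a seed to $\mathcal S_j$ has seeds at both ends and length less than $t/2$. It therefore satisfies $g<1+t/4<t$ and stays in $Y$. Breadth-first search from $\mathcal S_j$ in $G[Y]$ thus partitions $Y$ into connected sets $Y_s\subseteq B(s,3t/2)$, one for each $s\in\mathcal S_j$.

Fix a shortest path from every vertex to $\mathcal S$. The value of $g$ falls by 1 at each step of such a path. For a long region $X$ of level $j$, let $X^+$ consist of the vertices with $g\ge t$ on the paths that start in $X$. This set contains $X$, is connected, and is disjoint from $Y$. Since $g<3t$ on $X$, each vertex of $X^+$ is within $D$-distance 2 of $X$.

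Add to $\mathcal M$ a maximal family $\mathcal M_j$ of long level-$j$ regions whose sets $X^+$ are pairwise disjoint. Every long region of level $j$ is within $D$-distance 4 of a member. It remains to bound $\sum_j|\mathcal M_j|$.

For $x\in X\in\mathcal M_j$, the path from $x$ enters $Y$ within $2t$ steps. So $X^+$ is adjacent to a set $Y_s$ with $d(x,s)\le7t/2$. Since $X$ is connected and long, it has vertices $x_1,x_2,x_3$ with $d(x_1,x_2)=10t$ and $d(x_1,x_3)>20t$. These vertices are pairwise at least $10t$ apart. They therefore give three distinct points of $\mathcal S_j$, which are pairwise within distance $22t+7t=29t$.

Let $\mathcal Q_j$ be the set of points of $\mathcal S_j$ that have another point of $\mathcal S_j$ within distance $29t$. Contract the sets $X^+$ for $X\in\mathcal M_j$ and the sets $Y_s$ for $s\in\mathcal Q_j$, and keep only the edges between the two kinds. We obtain a simple planar bipartite graph in which each $X^+$ has degree at least 3. Euler's formula gives $3|\mathcal M_j|\le2(|\mathcal M_j|+|\mathcal Q_j|)$, so $|\mathcal M_j|\le2|\mathcal Q_j|$.

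The points of $\mathcal S_{j+9}$ are pairwise at least $128t$ apart. Hence each point of $\mathcal Q_j\cap\mathcal S_{j+9}$ has a point of $\mathcal S_j\setminus\mathcal S_{j+9}$ within distance $29t$, and no two of them share such a point. This gives $|\mathcal Q_j|\le2|\mathcal S_j\setminus\mathcal S_{j+9}|$. A seed belongs to $\mathcal S_j\setminus\mathcal S_{j+9}$ for at most nine values of $j$, so
$$\sum_{j\ge1}|\mathcal M_j|\le36|\mathcal S|=O(R^2).$$
This proves Claim 1.

Define a *band* as a component of the union of all cells of one level. The levels of adjacent bands differ by exactly 1, so the quotient by the bands has no triangle. By Lemma 3(i), it is a tree. It follows that an edge of $\Gamma$ joining two regions that are entire bands is a bridge.

A region that is not an entire band is either full or, by step 7, adjacent to a full region. Hence both ends of any edge of $\Gamma$ that is not a bridge are within distance 2 of a full region. By Claim 1, they are within some constant distance $c$ of $\mathcal M$. The regions within distance $c$ of $\mathcal M$ induce a subgraph of treewidth $O(R)$ by Lemma 2. Every block of $\Gamma$ that contains a cycle lies in this subgraph, so $\Gamma$ has treewidth $O(R)$. □

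We now use the connectivity of $\Omega$ to place the anchors.

**Lemma 7** *One can compute an anchor system $\mathcal A$ with $O(R+J)$ anchors such that $d(x,\mathcal A_j)\le90\cdot2^j$ whenever $x$ lies in the halo of a level-$j$ region of $\Omega$.*

**Proof** Traversing a spanning tree of $\Gamma[\Omega]$ gives a walk $X_1,\dots,X_K$ through all regions of $\Omega$, with $K\le2|\Omega|$. Let $j_i\le J$ be the level of $X_i$, and choose $x_i\in X_i$. By Lemma 5, $|j_i-j_{i+1}|\le1$ and $d(x_i,x_{i+1})\le67\cdot2^{j_i}$.

For each $j\in\{0,\dots,J\}$, the indices with $j_i\le j$ form maximal intervals. Each interval begins at index 1 or at an index with $j_i=j$. Cut every interval into chunks from left to right, closing a chunk as soon as its sum of $2^{j_i}$ reaches $2^j$. Let $\mathcal A_j$ contain the point $x_i$ for the first index $i$ of each chunk. Then
$$d(x_i,\mathcal A_j)\le67\cdot2^j\qquad\text{whenever }j_i\le j.$$

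In particular, for $j<J$, each point of $\mathcal A_j$ has a parent within distance $134\cdot2^j$. A vertex in the halo of a level-$j$ region of $\Omega$ is within distance $(3/16+22+67)2^j$ of $\mathcal A_j$. Finally,
$$|\mathcal A|\le\sum_{j=0}^J\Bigl(1+|\{i:j_i=j\}|+\sum_{i:\,j_i\le j}2^{j_i-j}\Bigr)\le J+1+3K.\qquad\square$$

**Proof (of Lemma 4)** Fix $\nu$, run Algorithm 1, and take the anchors from Lemma 7. Let $Z$ be the union of the regions in $\Omega$. By Lemmas 5 and 6, $m'(H(Z))\le2\theta|\Omega|=O(1/R)$. Choose $R=\Theta(1/\delta)$ so that
$$m'(H(Z))\le\delta/216.\tag{2}$$

*The partition.* Call a terminal *free* if it is located at a seed in $Z$. Regard the components of $G-Z$ and the individual free terminals as items. Each item has weight at most $1/2$, and by (2) their total weight exceeds $15/16$. We can therefore choose items of total weight in $[1/4,1/2]$. Let $U_0$ be the union of the chosen components. For $\xi\in(0,1/17)$, define
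$$\psi(x)=\frac{d(x,V\setminus U_0)}{g(x)},\qquad U=\{x:\psi(x)>\xi\}\subseteq U_0.$$
Let $\mathcal T_1$ consist of the chosen free terminals and the terminals located in $U$. Let $\mathcal T_2$ contain the rest.

Suppose that $x\notin U$ and that $x$ lies in $U_0$ or is adjacent to it. Let $z$ be a vertex of $Z$ nearest to $x$. Every path that leaves $U_0$ first enters $Z$, so $d(x,z)=\psi(x)g(x)<g(x)/17$. It follows that
$$d(x,z)<g(z)/16,\qquad g(z)\le2g(x),\qquad x=z\text{ if }x\in\mathcal S.\tag{3}$$
In particular, $U_0\setminus U\subseteq H(Z)\setminus\mathcal S$. By (2), the weight of $\mathcal T_1$ lies in $[3/16,1/2]$. This proves (i).

*The covering anchors.* For an edge $e=xy$ with $x\notin U\cup\mathcal S$ and $y\in U$, let $\lambda(e)=2g(x)$. For all other edges, let $\lambda(e)=0$. Fix in advance a shortest path $P_{uv}$ for each pair of terminals.

Suppose that $u$ and $v$ are on different sides. If one of them is free, it lies in a level-0 region of $\Omega$, and Lemma 7 gives a covering anchor of scale 1. Otherwise $P_{uv}$ has an edge $xy$ with $x\notin U$ and $y\in U$. Take $z$ as in (3), and let $j$ be its level. By Lemma 7, an anchor of scale $2^j\le g(z)$ lies within distance $90\cdot2^j$ of $x$, and this anchor covers $(u,v)$. By (3), its scale is 1 if $x\in\mathcal S$ and at most $\lambda(xy)$ otherwise. This proves (ii), together with
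$$r(u,v)\le1+\sum_{e\in P_{uv}}\lambda(e).\tag{4}$$

*The choice of $\xi$.* Consider an edge $xy$ with $\psi(x)\le\psi(y)$. It has exactly one end in $U$ only if $\psi(x)\le\xi<\psi(y)$, which requires $\psi(x)<1/17$. In that case, using $g(x)\le g(y)+1\le2g(y)$,
$$\psi(y)\le\frac{\psi(x)g(x)+1}{g(y)}\le\psi(x)+\frac{\psi(x)+1}{g(y)}\le\psi(x)+\frac{36}{17g(x)}.$$
For uniformly random $\xi$, the event thus has probability at most $36/g(x)$, and $\mathbb E[\lambda(xy)]\le72$. By (3), $\lambda(xy)$ can be positive only if $x\in H(Z)\setminus\mathcal S$. Hence some $\xi$ satisfies
$$\sum_e\nu(e)\lambda(e)\le72\,m'(H(Z))\le\delta/3.\tag{5}$$
We find such a value by trying the at most $|V|+1$ possible sets $U$.

*Reweighting.* Let $b=2|V|$, so that $\lambda(e)\le b$ for all $e$. Repeat the construction for $N=\lceil3b\delta^{-1}\ln|E|\rceil$ rounds, and let $\lambda_i$ be the function obtained in round $i$. In that round, take $\nu(e)$ proportional to $\prod_{h<i}(1+\lambda_h(e)/b)$.

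By (5), the sum of these products grows by a factor of at most $1+\delta/(3b)$ per round. Since $1+s\ge2^s$ for $s\in[0,1]$, every edge satisfies
$$2^{\sum_i\lambda_i(e)/b}\le|E|\exp\Bigl(\frac{N\delta}{3b}\Bigr),\qquad\text{and so}\qquad\frac1N\sum_i\lambda_i(e)\le\frac{2\delta}{3\ln2}\le\delta.$$
Return the partition and anchor system of a uniformly random round. Inequality (4) now gives (iii). □

## The Anchor-Based Algorithm for the SC-k-MEDOUT Problem

We now solve an instance on $G$ with at most $n$ points and candidate centers. Each point and each candidate center is a separate terminal, called a *real* terminal. Set
$$\Lambda=\lceil2\log_{8/7}n\rceil,\qquad\delta=\frac{\varepsilon}{14400\Lambda},\qquad J=\lceil\log_2(2n|V|)\rceil.$$
Let $\tau=O(\varepsilon^{-1}\log n+\log|V|)$ be an integer that bounds the number of anchors in Lemma 4 and is at least $\max\{\Lambda,J+1\}$.

Algorithm 2 builds a binary tree of terminal sets, called *pieces*. When a piece is split, each of its terminals goes to one child. Each new anchor has two *copies* at its location, and one copy is added to each child as a new terminal. A copy has *age* 1 in the piece to which it is added, and its age grows by 1 at each later split. Its *bulk* is 32 plus its age. The bulk of a piece is the total bulk of its copies.

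An integer vector $x$ indexed by an anchor system $\mathcal A$ is *admissible* if, for some $\beta\in\{1,2,4,\dots,2^J\}$ and some integer vector $y$,
$$x_a=q_ay_a\quad\text{for all }a\in\mathcal A,\qquad q_a=\Bigl\lceil\frac{\beta}{\tau\,\mathrm{sc}(a)}\Bigr\rceil,\qquad\|y\|_1\le3\tau.\tag{6}$$

A *plan* gives charges to all terminals as follows.

- A point has charge 1, or has charge 0 and counts as an outlier.
- A candidate $c$ has charge 0, or has charge $-s$ for a positive integer $s\in[\mu_1(c),\mu_2(c)]$ and counts as a center.
- For each split, the plan chooses an admissible vector $x$. The copy of anchor $a$ has charge $-x_a$ in the first child and $x_a$ in the second.

A plan is *valid* if it has at most $k$ centers and at most $\ell$ outliers, and the charges in every leaf sum to zero. Its *cost* is the sum of the transportation costs of the leaves. All pieces use the whole graph $G$, both for splitting and for transportation.

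**Algorithm 2: Solving the SC-$k$-MEDOUT problem on $G$**

**Input:** An instance on $G$ and $\varepsilon\in(0,1)$.
**Output:** A feasible solution.

1. Create a root piece of depth 0 that contains all real terminals.
2. **while** some unsplit piece $X$ has at least two real terminals, **do** steps 3 and 4.
3. If $X$ has odd depth and bulk at least $2(32+\Lambda)$, weight its copies by their bulks and its real terminals by 0. Otherwise weight its real terminals by 1 and its copies by 0. Normalize the weights.
4. Split $X$ by Lemma 4 with fresh randomness, and add one copy of each anchor to each child.
5. Find a valid plan of minimum cost.
6. **return** a cheapest assignment with the centers, outliers, and cluster sizes of this plan.

Every split at even depth multiplies the number of real terminals by at most $7/8$. So depths and ages never exceed $\Lambda$, and no terminal in step 3 has more than half of the weight. Pieces of equal depth have disjoint sets of real terminals, so at most $n$ pieces are split at each depth.

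**Lemma 8** *Every piece has bulk $O(\tau)$. Over all plans, the vector of charges on its copies takes at most $2^{O(\tau)}$ values. Each split has at most $2^{O(\tau)}$ admissible vectors.*

**Proof** Aging multiplies the bulk of a copy by at most $34/33$, and the new copies add at most $33\tau$. If a piece of odd depth has bulk $W$, each child inherits bulk at most $7W/8+2(32+\Lambda)$ before aging. Each grandchild therefore has bulk at most
$$\frac78\Bigl(\frac{34}{33}\Bigr)^2W+O(\tau)\le0.93\,W+O(\tau).$$
The bound $O(\tau)$ follows by induction for odd depths, and then for even depths.

For any $\gamma>0$, the number of vectors $y\in\mathbb Z^t$ with $\|y\|_1\le3\tau$ is at most
$$e^{3\tau\gamma}\sum_{y\in\mathbb Z^t}e^{-\gamma\|y\|_1}\le e^{3\tau\gamma}(1+2/\gamma)^t.\tag{7}$$
Taking $\gamma=1$ and $t\le\tau$ bounds the number of admissible vectors of a split.

Now let a piece have $t_i$ copies of age $i$. Copies of equal age come from the same split, and $\sum_i i\,t_i=O(\tau)$. Only $O(\sqrt\tau)$ distinct ages occur, so the values of $\beta$ for these splits can be chosen in $(J+1)^{O(\sqrt\tau)}=2^{O(\tau)}$ ways. Apply (7) to the copies of age $i$ with $\gamma=i^{-2}$. Since $1+2i^2\le e^{2i}$, the entries of the vectors $y$ on the copies of the piece can be chosen in at most
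$$\exp\Bigl(3\tau\sum_{i\ge1}i^{-2}+2\sum_i i\,t_i\Bigr)=2^{O(\tau)}$$
ways. □

**Lemma 9** *If a valid plan exists, steps 5 and 6 run in time $2^{O(\tau)}(n|V|)^{O(1)}$ and return a feasible solution that costs no more than any valid plan.*

**Proof** We use dynamic programming. A state consists of a piece, the charges on its copies, and the numbers of centers and outliers among its real terminals. Its value is the minimum total transportation cost of the leaves below the piece.

A leaf has at most one real terminal, whose charge is forced by the zero-sum condition. If the charges can sum to zero in a permitted way that agrees with the two counts, we solve a transportation problem. Otherwise the value is infinite. At a split piece, we try every admissible vector and every division of the two counts. These choices determine the states of both children. Lemma 8 bounds the running time of memoized recursion from the root.

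For a valid plan, add up the optimal flows of all leaves. The two copies of each anchor have the same location and opposite charges, so they cancel. The sum is thus a flow for the charges of the real terminals alone, and its cost is at most the cost of the plan. Hence the non-outliers can be assigned to the centers at no greater cost, with a center of charge $-s$ receiving exactly $s$ points. This solution is feasible. □

It remains to show that a cheap plan exists. A *link* is an ordered pair $(u,v)$ of terminals, and its length is $d(u,v)$. The *net degree* of a terminal is its number of outgoing links minus its number of incoming links.

**Lemma 10** *Before the tree is sampled, fix at most $n$ links between real terminals, of total length $L_0$. For every outcome, one can choose admissible vectors and a multiset of links within each leaf, of total length $L\ge L_0$, with the following properties.*

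*(i) Each real terminal keeps its net degree, and the net degree of each copy equals its charge.*

*(ii) When the two copies of each anchor are identified, the new links decompose into one walk from $u$ to $v$ for each original link $(u,v)$.*

*(iii) $\mathbb E[L]\le(1+\varepsilon/4)L_0+O(n^2\log n)$.*

**Proof** We pass the links down the tree. At a split, a link with both ends in one child goes to that child. A *crossing* link $(u,v)$ is assigned to an anchor $a$ that covers it. It is replaced by a link from $u$ to the copy of $a$ on the side of $u$, and a link from the other copy to $v$. This preserves the net degrees of existing terminals and gives (ii) and $L\ge L_0$. Each child receives at most one link for each link of its parent, so every piece has at most $n$ links.

We now choose the anchors. Let $\sigma$ be the sum of $r(u,v)$ over the crossing links. If $\sigma=0$, use the zero vector. Otherwise let $\beta$ be the power of two in $[\sigma,2\sigma)$. Lemma 4(ii) gives $\beta<2n|V|\le2^J$. Define $q_a$ by (6), and note that $q_a=1$ on $\mathcal A_J$.

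First assign each crossing link to a covering anchor of least scale. Then process the anchors in increasing order of scale, treating the two crossing directions separately. In each direction, anchor $a$ keeps the largest possible multiple of $q_a$ links and passes the others to its parent. The parent covers these links too. Nothing needs to be passed on from $\mathcal A_J$.

Passing on one link from $a$ increases the total scale of the assigned anchors by $\mathrm{sc}(a)$. So anchor $a$ increases this total by at most $(q_a-1)\mathrm{sc}(a)<\beta/\tau$ in each direction. Let $h_a$ be the final number of links at $a$, counting both directions. Then
$$\sum_a h_a\,\mathrm{sc}(a)\le\sigma+2\beta\le3\beta\le6\sigma.\tag{8}$$

Let $x_a$ be the number of links at $a$ that go from the first child to the second, minus the number that go the other way. The two copies of $a$ have net degrees $-x_a$ and $x_a$. Moreover, $x_a$ is a multiple of $q_a$, and
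$$\sum_a\frac{|x_a|}{q_a}\le\frac\tau\beta\sum_ah_a\,\mathrm{sc}(a)\le3\tau.$$
Thus $x$ is admissible, which proves (i).

By Definition 2 and (8), the split increases the total length by at most $1800\sigma$. Let $L_i$ be the total length after all splits at depths less than $i$. The links of a piece are determined before its own split is sampled. At most $n$ pieces are split at depth $i$, and each has at most $n$ links. Lemma 4(iii) therefore gives
$$\mathbb E[L_{i+1}]\le(1+1800\delta)\,\mathbb E[L_i]+1800n^2.$$
Since $(1+1800\delta)^\Lambda\le e^{\varepsilon/8}\le1+\varepsilon/4$ and $L=L_\Lambda$, this proves (iii). □

**Proof (of Theorem 1)** Let $G_0$ be the input graph, with edge lengths $w_e$ and metric $d_0$, and let $\mathrm{opt}$ be the optimal cost. We may assume that $G_0$ is simple and has at least three vertices.

*Rounding.* Let $w_{\min}$ be the least edge length. We try every power of two $M$ between $w_{\min}/2$ and $2n\sum_ew_e$, and return the best solution found. The number of trials is polynomial in the bit length. Consider a trial with $\mathrm{opt}\le M\le2\,\mathrm{opt}$, or with $M<w_{\min}$ if $\mathrm{opt}=0$.

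Let $\eta=\varepsilon M/(4Cn^3)$ for a sufficiently large constant $C$. Triangulate $G_0$ with new edges of length $3M$. Then replace every edge by a path of $\lceil\min\{w_e,3M\}/\eta\rceil$ unit edges. For original vertices $u,v$, the new metric $d$ satisfies
$$\min\{d_0(u,v),3M\}\le\eta\,d(u,v)\le d_0(u,v)+n\eta.\tag{9}$$

*Filling the faces.* Each face is now bounded by a cycle $v_{0,1},\dots,v_{0,h}$. Insert $h$ concentric cycles $v_{i,1},\dots,v_{i,h}$ for $i=1,\dots,h$. Join $v_{i-1,j}$ to $v_{i,j}$ and $v_{i,j+1}$, with $j$ taken modulo $h$. Join the innermost cycle to a new central vertex.

A path inside the face that avoids the central vertex projects to a walk on the boundary that is no longer. A path between boundary vertices through the central vertex has length more than $2h$. So distances between existing vertices do not change. The result is a unit-length triangulation $G$ with $|V|=(n/\varepsilon)^{O(1)}$, on which we run Algorithm 2.

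*Approximation.* Apply Lemma 10 to the links $(p,\varphi(p))$ of an optimal solution of the original instance. By (9), $\eta L_0\le\mathrm{opt}+n^2\eta$. Give each real terminal its net degree as its charge. By Lemma 10(i), this yields a valid plan of cost at most $L$, because the links in each leaf transport the charges of that leaf. A valid plan thus exists in every trial and for every outcome, and the output is always feasible.

Markov's inequality applied to $L-L_0$ shows that $L\le(1+\varepsilon/2)L_0+O(n^2\log n)$ with probability at least $1/2$. In that event, by Lemma 9, the cost of the output in $G$ multiplied by $\eta$ is at most
$$(1+\varepsilon/2)\,\mathrm{opt}+Cn^3\eta=(1+\varepsilon/2)\,\mathrm{opt}+\varepsilon M/4<3M.$$
Each connection $(u,v)$ of the output therefore has $\eta\,d(u,v)<3M$. By (9), it has $d_0(u,v)\le\eta\,d(u,v)$. So the original cost is at most $(1+\varepsilon/2)\,\mathrm{opt}+\varepsilon M/4$. If $\mathrm{opt}>0$, this is at most $(1+\varepsilon)\,\mathrm{opt}$. If $\mathrm{opt}=0$, it is less than $w_{\min}$, so the cost is zero.

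*Running time.* Since $|V|=(n/\varepsilon)^{O(1)}$, we have $\tau=O(\varepsilon^{-1}\log n)$. Lemmas 4 and 9 give the bound $n^{O(1/\varepsilon)}$. □

**Proof (of Corollary 1)** Draw the segment between every two locations in $\mathcal P\cup\mathcal F$, merge overlapping segments, and place a vertex at every crossing. This gives a planar graph with $O(n^4)$ vertices in which the distances between the given locations are Euclidean. Its edge lengths are square roots of rationals, so they can be rounded as above in polynomial time. We compare the outputs of the trials to relative precision $O(\varepsilon)$ and rescale $\varepsilon$. □

## Extensions to Load-Dependent Costs and Embeddings

Algorithm 2 examines the size bounds only at the leaves. We can therefore replace them by arbitrary costs.

**Theorem 2** *Consider planar instances in which a center $c$ with $s\ge1$ points has a given cost $f_c(s)\in\mathbb Q_{\ge0}\cup\{\infty\}$, and discarding a point $p$ has a given penalty $\pi_p\in\mathbb Q_{\ge0}$. The guarantees of Theorem 1 hold for minimizing the sum of connection costs, center costs, and penalties with at most $k$ centers and $\ell$ outliers, provided the optimum is finite.*

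**Proof** Allow a center $c$ any charge $-s$ with $f_c(s)<\infty$. Add $f_c(s)/\eta$ to the cost of its leaf, and add $\pi_p/\eta$ to the cost of the leaf of each outlier $p$. Lemmas 9 and 10 preserve all cluster sizes and outliers, so they preserve these terms exactly.

Let $w_{\min}$ now be the least positive length, cost, or penalty. Let $M$ range up to $2n$ times the sum of all finite lengths, costs, and penalties. The rest of the proof of Theorem 1 is unchanged. □

The functions $f_c$ need not be monotone. Theorem 2 thus covers arbitrary sets of permitted cluster sizes. It also covers the planar case of universal facility location (Mahdian and Pál 2003) with unit demands, which includes hard capacities with non-uniform opening costs.

The tree of pieces does not depend on the links, and so it defines an embedding.

**Theorem 3** *Let $G_0$ be a connected planar graph with $n$ vertices, positive integer edge lengths bounded by $n^{O(1)}$, and metric $d_0$. For $\varepsilon\in(0,1)$, one can sample in time $(n/\varepsilon)^{O(1)}$ an edge-weighted graph $G'$ of treewidth $O(\varepsilon^{-1}\log n)$ with $V(G_0)\subseteq V(G')$ such that, for all $u,v\in V(G_0)$,*
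$$d_{G'}(u,v)\ge d_0(u,v)\qquad\text{and}\qquad\mathbb E[d_{G'}(u,v)]\le(1+\varepsilon)\,d_0(u,v).$$

**Proof** Triangulate $G_0$ with edges whose length equals its diameter. Multiply all lengths by $\lceil Cn^3/\varepsilon\rceil$ for a sufficiently large constant $C$. Subdivide the edges and fill the faces as above. Run steps 1–4 of Algorithm 2 with one real terminal at each original vertex.

To form $G'$, identify the two copies of each anchor and join any two terminals of the same leaf by an edge whose length is the distance between their locations. The triangle inequality gives the lower bound. Lemma 10, applied to the single link $(u,v)$, gives the upper bound, since the scaling makes the additive term at most $\varepsilon\,d(u,v)/2$ for $u\ne v$. Finally, undo the scaling.

For a tree decomposition, give each piece a bag that contains the anchors with a copy in it and the anchors created when it is split. At a leaf, also include the real terminal, if there is one. Each edge lies in a leaf bag. The bags containing an anchor form two downward paths from the piece that created it. By Lemma 8, each bag has size $O(\tau)=O(\varepsilon^{-1}\log n)$. □

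For fixed $\varepsilon$, this matches the $\Omega(\log n)$ lower bound of Carroll and Goel (2004) and closes the gap left by Chang et al. (2025).

## Conclusions

We gave a randomized PTAS for the SC-$k$-MEDOUT problem in planar graphs and the Euclidean plane. It allows center-specific lower and upper bounds and arbitrary $k$ and $\ell$, and it violates no constraint. The algorithm rests on connected separators across which an unknown assignment can be summarized by $O(\varepsilon^{-1}\log n)$ bits.

Several questions are not answered by our proof. Lemmas 3 and 6 use planarity, so the argument does not cover general minor-free graphs or higher-dimensional spaces. Adding up flows relies on costs being linear in distance, so it does not cover $k$-means. It would also be interesting to know whether the algorithm can be derandomized, and whether time $f(\varepsilon)\,n^{O(1)}$ is achievable under general size bounds.
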